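# DENSE SOLVABILITY AND ESCAPE ALONG EIGENVECTORS FOR A CLASS OF HOMOGENEOUS GRADIENT SYSTEMS OF EXPANSIVE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ill-posed Cauchy problem

$$\dot u(t)\in\partial\phi(u(t))+f(t),\quad t\ge 0,\qquad u(0)=x\in H,$$

where $\phi=J^p/p$, $1\le p\le2$, and $J$ is a norm on a dense subspace of a Hilbert space $H$. We assume that the unit ball of $J$ is compact, that the second differences of $\phi$ are bounded for each fixed increment, and that the variational eigenvalues of $J$ grow at a sufficient polynomial rate. For every $f\in L^1\cap L^2$, we prove that a dense set of initial data admits global solutions which tend to infinity while their directions approach eigenvectors of $\partial\phi$. For $f=0$ this is a nonlinear form of the completeness of eigenvectors, and it yields a sharp criterion for dense global solvability for quasiconvex functions of the form $\Phi\circ J$. The results apply to the Dirichlet $p$-Laplace, fast diffusion and porous medium operators in the range of compact Sobolev embedding. By a second method, we show that on every bounded open subset of $\mathbb R^d$ the backward Dirichlet $p$-Laplace equation, $1\le p<\infty$, has global solutions for a dense set of data in $L^2$ if and only if $p\le 2$. This includes the total variation flow.

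*2020 Mathematics Subject Classification.* 34G25, 47J35, 47J10, 35K92, 35R25.

*Key words and phrases.* Expansive type gradient system; nonlinear eigenvector; ancient solution; quasiconvex function; $p$-Laplacian; total variation flow.

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\phi:H\to[0,+\infty]$ is a convex, lower semicontinuous function with dense domain. The dissipative system

$$\dot v(t)+\partial\phi(v(t))\ni g(t) \tag{1.1}$$

is well posed; see [4]. Reversing time produces the system of expansive type

$$\dot u(t)\in\partial\phi(u(t))+f(t),\qquad u(0)=x. \tag{1.2}$$

A *solution* of (1.2) on $[0,T]$ is a function in $W^{1,2}(0,T;H)$ that satisfies the inclusion almost everywhere. A *global solution* is a solution on $[0,T]$ for every $T>0$. Global solutions of (1.2) are thus the ancient solutions of (1.1), read backwards.

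Since (1.2) contains the backward heat equation, it often has no solution. Djafari Rouhani [9] studied the asymptotic behavior of expansive systems on the assumption that a solution is given. Djafari Rouhani and Rahimi Piranfar [10] treated quasiconvex functions with a Lipschitz gradient, for which existence is automatic. They proved that each solution either converges weakly to a critical point or tends to infinity in norm, and they proposed the nondifferentiable case for further study. Two questions then arise. For which initial data is there a global solution? How do the unbounded solutions go to infinity?

If $\partial\phi$ is linear with compact inverse, the spectral theorem gives an answer. The initial data of the global solutions with bounded Rayleigh quotient are exactly the finite linear combinations of eigenvectors. They are dense, and the corresponding nonzero solutions escape in the direction of an eigenvector. Expressed through solutions in this way, the completeness of eigenvectors makes sense for nonlinear operators.

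The nonlinear density results known to us concern equations with a linear principal part. Bardos and Tartar [2] and Fabre, Puel and Zuazua [12] studied the density of the range of semilinear parabolic semigroups, using linearization and backward uniqueness. Constantin, Foias, Kukavica and Majda [6] combined Dirichlet quotients with degree theory to construct ancient solutions of the periodic two-dimensional Navier–Stokes equations, and obtained density in a norm weaker than the energy norm; see also [13, 15]. For homogeneous nonlinear operators, the monotonicity of the Rayleigh quotient and the appearance of eigenvectors as asymptotic profiles are known for the dissipative system [3, 5]. These operators may have no linearization. Backward uniqueness may fail as well, because solutions can vanish in finite time.

In Section 2, we take $\phi=J^p/p$, where $1\le p\le 2$ and $J$ is a norm with compact unit ball. We impose a smoothness condition (A2) and an eigenvalue growth condition (A3). Theorem 2.5 shows that, for each $f\in L^1\cap L^2$, a dense set of data admits global solutions that escape along eigenvectors. Theorem 2.6 treats the unforced system for the quasiconvex functions $\Phi\circ J$. Theorem 2.8 verifies the hypotheses for nonlinear diffusion operators on arbitrary bounded open sets, in the range of compact Sobolev embedding. In Section 3, we drop compactness for the Dirichlet $p$-Laplacian and prove that dense global solvability holds exactly when $1\le p\le2$ (Theorem 3.4). No asymptotic profile is claimed there. Example 3.5 shows that slow growth of $\phi$ alone does not imply dense solvability.

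Several tools come from earlier work. The invariant cones of Proposition 2.1 are modeled on [3, 5, 6]. Extending a map from a hemisphere by oddness, and comparing with the growth of minimax values, is a device of Bahri and Berestycki [1] and Struwe [14]. Our eigenvalue bound uses the Borsuk–Ulam theorem as in nonlinear approximation [8]. Section 3 is in the spirit of Coron's return method [7].

**Lemma 1.1** ([4, Lemmas 3.1 and 3.3, Theorem 3.6]). *Let $x\in H$ and $g\in L^2(0,T;H)$.*

(i) *System (1.1) has a unique solution $v\in C([0,T];H)\cap W^{1,2}_{\rm loc}((0,T];H)$ with $v(0)=x$. It satisfies $\phi(v(t))<+\infty$ for $t>0$. If $\phi(x)<+\infty$, then $v\in W^{1,2}(0,T;H)$.*

(ii) *If $\tilde v$ corresponds to $\tilde x$ and $\tilde g$, then $\|v(t)-\tilde v(t)\|\le\|x-\tilde x\|+\int_0^t\|g-\tilde g\|$.*

(iii) *If $w\in W^{1,2}(0,T;H)$, $\xi\in L^2(0,T;H)$ and $\xi\in\partial\phi(w)$ a.e., then $\phi(w)$ is absolutely continuous, with derivative $\langle\xi,\dot w\rangle$.*

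We write $S(t)$ for the semigroup of (1.1) with $g=0$. For $0\le s\le t$, let $U(s,t)x=v(t-s)$, where $v$ solves (1.1) with $v(0)=x$ and $g=-f(t-\cdot)$. Thus $U(\cdot,t)x$ satisfies the inclusion in (1.2) and has the *final* value $x$. The maps $U(s,t)$ are nonexpansive, $U(r,s)U(s,t)=U(r,t)$, and

$$\|U(s,t)x-S(t-s)x\|\le\int_s^t\|f\|. \tag{1.3}$$

Both sections use the second difference

$$D(x,y)=\phi(x+y)+\phi(x-y)-2\phi(x).$$

**Lemma 1.2.** *Let $v(t)=S(t)x$ and $y\in W^{1,2}(0,T;H)$. Let $w$ solve (1.1) with $g=\dot y$ and $w(0)=x+y(0)$. Then*

$$\|w(T)-v(T)-y(T)\|^2\le2\int_0^TD(v(t),y(t))\,dt.$$

*Proof.* Put $\xi=\dot y-\dot w\in\partial\phi(w)$ and $\eta=-\dot v\in\partial\phi(v)$. Then

$$\begin{aligned}\frac12\frac d{dt}\|w-v-y\|^2&=\langle\xi,v+y-w\rangle+\langle\eta,w-v\rangle+\langle\eta,-y\rangle\\&\le[\phi(v+y)-\phi(w)]+[\phi(w)-\phi(v)]+[\phi(v-y)-\phi(v)],\end{aligned}$$

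and the right-hand side is $D(v,y)$. □

## 2. Compact case

Let $J$ be a norm on a dense subspace $X$ of $H$, extended by $+\infty$ outside $X$. Let $1\le p\le2$ and $\phi=J^p/p$. We set

$$\Lambda(x)=\frac{J(x)}{\|x\|},\qquad\Sigma_\mu=\{x\ne0:\Lambda(x)\le\mu\},\qquad E_\lambda=\{e:\|e\|=1,\ \lambda^pe\in\partial\phi(e)\}.$$

The elements of $E_\lambda$ are the unit eigenvectors with Rayleigh quotient $\lambda$. Let $N(\mu)$ be the supremum of the integers $n$ for which there is an odd continuous map $\mathbb S^{n-1}\to\Sigma_\mu$, with $N(\mu)=0$ if $\Sigma_\mu$ is empty. Topological notions refer to the norm of $H$. We assume the following.

* **(A1)** The set $\{J\le1\}$ is compact.
* **(A2)** $K(y):=\sup_{x\in X}D(x,y)<+\infty$ for every $y\in X$.
* **(A3)** There are $C_0,\alpha>0$ with $\alpha(2-p)<2p$ such that $N(\mu)\le C_0\mu^\alpha$ for all $\mu\ge1$.

Condition (A2) is automatic for $p=1$. The function $N$ counts variational eigenvalues of the type used in [11], and (A3) says that the $n$th one grows at least like $n^{1/\alpha}$, where $1/\alpha>1/p-1/2$. For $p=2$, any polynomial rate suffices.

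By (A1), $\phi$ is lower semicontinuous and $\lambda_1:=\inf\Lambda>0$. For $\xi\in\partial\phi(x)$, homogeneity and the triangle inequality give

$$\langle\xi,x\rangle=J(x)^p,\qquad\langle\xi,z\rangle\le J(x)^{p-1}J(z)\quad(z\in X). \tag{2.1}$$

We say that a curve $u:[0,T^*)\to H$ *escapes along eigenvectors* if, for some $\lambda\in(0,+\infty)$,

$$\|u(t)\|\to+\infty,\qquad\Lambda(u(t))\to\lambda,\qquad\operatorname{dist}\Big(\frac{u(t)}{\|u(t)\|},E_\lambda\Big)\to0\quad\text{as }t\to T^*.$$

**Proposition 2.1.** *If $v$ solves (1.1) and $J(v(0))\le\mu\|v(0)\|$, then*

$$J(v(t))^p\le\mu^p\|v(t)\|^p+\frac p4\int_0^t\|g\|^2.$$

*In particular, for $x\in X$, the function $\Lambda(S(t)x)$ is nonincreasing as long as $S(t)x\neq0$.*

*Proof.* The function $Q=(J(v)^p-\mu^p\|v\|^p)/p$ is absolutely continuous, and $Q(0)\le0$. Where $Q>0$, we have $v\ne0$. There we put $\xi=g-\dot v$ and $\eta=\xi-\mu^p\|v\|^{p-2}v$. By (2.1), $\langle\eta,v\rangle=pQ$. Hence, almost everywhere on $\{Q>0\}$,

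$$\dot Q=\langle\eta,g-\xi\rangle=\langle\eta,g\rangle-\|\eta\|^2-p\mu^p\|v\|^{p-2}Q\le\tfrac14\|g\|^2.$$

Integration gives the result. □

For $h\in X$ and $v(t)=S(t)h$, it follows from (2.1) that

$$\frac d{dt}\|v\|=-\Lambda(v)J(v)^{p-1}=-\Lambda(v)^p\|v\|^{p-1}\quad\text{while }v\ne0. \tag{2.2}$$

Fix $\varepsilon>0$. If $\|h\|>\varepsilon$, there is therefore exactly one time $\tau(h)$ at which $\|S(t)h\|=\varepsilon$. We put $\Pi h=S(\tau(h))h$. The norm decreases strictly and $S$ is jointly continuous, so $\tau$ and $\Pi$ are continuous. Since $\phi$ is even, $\Pi$ is odd.

The second estimate below is quadratic in $h-x$. This is what allows (A3) to cover the whole range of compact Sobolev embedding.

**Proposition 2.2.** *If $x,h\in X$, $x\ne0$ and $\|h\|>\varepsilon$, then*

$$\tau(h)\le\Lambda(\Pi h)^{-p}\int_\varepsilon^{\|h\|}r^{1-p}\,dr, \tag{2.3}$$

$$\Big(1-\frac{\Lambda(x)}{\Lambda(\Pi h)}\Big)(\|h\|-\varepsilon)\le\frac{\|h-x\|^2}{2\|x\|}. \tag{2.4}$$

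*Proof.* Let $v(t)=S(t)h$. By Proposition 2.1, $\Lambda(v)\ge\Lambda(\Pi h)$ on $[0,\tau(h)]$. Hence (2.2) gives (2.3), and also

$$\|h\|-\varepsilon\ge\Lambda(\Pi h)\,I,\qquad I:=\int_0^{\tau(h)}J(v)^{p-1}dt.$$

Let $\hat x=x/\|x\|$. By (2.1),

$$\varepsilon\ge\langle\Pi h,\hat x\rangle\ge\langle h,\hat x\rangle-\Lambda(x)I.$$

Eliminating $I$, we see that the left-hand side of (2.4) is at most $\|h\|-\langle h,\hat x\rangle$. Finally, $\|h-x\|^2\ge2\|x\|(\|h\|-\langle h,\hat x\rangle)$. □

The next proposition is the main step. We show that a point which cannot be approximated forces $N$ to jump in every short interval, in contradiction with (A3).

**Proposition 2.3.** *Assume (A1)–(A3). Let $f\in L^2(0,+\infty;H)$, $y\in X$ and $\varepsilon>0$. There is $\mu_*>0$ such that, for every $T\ge1$, some $x\in X$ satisfies*

$$J(x)\le\mu_*\|x\|,\qquad\|U(0,T)x-y\|\le3\varepsilon.$$

*Proof. Step 1: choice of constants.* Choose $\delta\in(0,1)$ with $2\delta K(y)\le\varepsilon^2$ and $\int_0^\delta\|f\|\le\varepsilon$. By (1.3), and by Lemma 1.2 with the constant function $y$,

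$$\|U(0,\delta)z-y\|\le\|S(\delta)(z-y)\|+2\varepsilon\qquad(z\in H). \tag{2.5}$$

By (A3), there is $\beta>\alpha/2$ with $\beta(2-p)<p$. For $\mu_0>\max\{1,\lambda_1\}$, put

$$R=\mu_0^\beta,\qquad\kappa=1+\frac{2+2\|y\|^2}{R^2},\qquad F=\frac p4\int_0^{+\infty}\|f\|^2.$$

We fix $\mu_0$ so large that

$$R\ge2(\|y\|+\varepsilon),\qquad FR^{2-p}\le\mu_0^p,\qquad\int_\varepsilon^{2R}r^{1-p}dr\le\delta\mu_0^p, \tag{2.6}$$

$$\frac{\log2}{\log\kappa}>C_0(2\mu_0)^\alpha+1. \tag{2.7}$$

Here (2.6) is possible because $\beta(2-p)<p$, and (2.7) because $2\beta>\alpha$. Let $\mu_*=2\mu_0$. None of these constants depends on $T$.

Suppose that the conclusion fails for some $T\ge1$. Then (2.5) gives

$$\|S(\delta)(U(\delta,T)x-y)\|>\varepsilon\quad\text{whenever }J(x)\le2\mu_0\|x\|. \tag{2.8}$$

We shall deduce that

$$N(\kappa\mu)\ge N(\mu)+1\qquad(\mu_0\le\mu\le2\mu_0). \tag{2.9}$$

Iterating (2.9) gives $N(2\mu_0)\ge\lfloor\log2/\log\kappa\rfloor$, which contradicts (2.7) and (A3).

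*Step 2: a family of solutions indexed by a ball.* Fix $\mu\in[\mu_0,2\mu_0]$ and let $n=N(\mu)\geq1$. Take an odd continuous map $\gamma:\mathbb S^{n-1}\to\Sigma_\mu$, normalized so that $\|\gamma\|=1$. For $0\le s\le1$, let $U_s$ denote $U(\delta,T)$ with $f$ replaced by $sf$. By (2.2), Proposition 2.1 and the inequality $r^{p-1}\le1+r$,

$$1+\|S(t)x\|\ge e^{-\mu^pt}(1+\|x\|)\qquad(x\in\Sigma_\mu).$$

In view of (1.3), we can therefore choose $M$ such that $\|U_s(M\gamma(\omega))\|\ge R$ for all $s$ and $\omega$.

Let $B$ be the closed ball of radius $2$ in $\mathbb R^n$. At the point $\rho\omega\in B$, with $\omega\in\mathbb S^{n-1}$ and $0\le\rho\le2$, define

$$s=\min\{1,2-\rho\},\qquad z=U_s\big(M\min\{\rho,1\}\gamma(\omega)\big),\qquad h=z-sy.$$

The map $h:B\to X$ is continuous by Lemma 1.1(ii). It is odd on $\partial B$, where $s=0$.

*Step 3: everywhere on $B$, we have $\|h\|>\varepsilon$ and $\Pi h\in\Sigma_{\kappa\mu}$.* Suppose first that $\|z\|<R$. Then $\rho<1$ and $s=1$. By (2.8), $\|h\|>\varepsilon$ and $\tau(h)>\delta$. Since $\|h\|\le2R$, inequalities (2.3) and (2.6) give $\Lambda(\Pi h)\le\mu_0$.

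Suppose now that $\|z\|\ge R$. By Proposition 2.1 and (2.6),

$$\Lambda(z)^p\le\mu^p+FR^{-p}\le\mu^p(1+R^{-2}).$$

Also $\|h\|-\varepsilon\ge R/2$ and $\|h-z\|\le\|y\|$. Applying (2.4) with $x=z$, we obtain

$$\Lambda(\Pi h)\le\frac{\Lambda(z)}{1-\|y\|^2R^{-2}}\le\mu\,\frac{1+R^{-2}}{1-\|y\|^2R^{-2}}\le\kappa\mu.$$

*Step 4: odd extension.* The map $\Pi\circ h:B\to\Sigma_{\kappa\mu}$ is continuous, and it is odd on $\partial B$. Identify $B$ with the upper hemisphere of $\mathbb S^n$, and extend the map to the lower hemisphere by oddness. The result is an odd continuous map $\mathbb S^n\to\Sigma_{\kappa\mu}$. This proves (2.9). □

**Proposition 2.4.** *Assume (A1), and let $f\in L^1(0,+\infty;H)\cap L^2(0,+\infty;H)$. Let $u$ be a global solution of (1.2) with $J(u)\le C(1+\|u\|)$. Then either $u(t)\to0$, or $u$ escapes along eigenvectors. In the second case, with $\lambda=\lim\Lambda(u(t))$,*

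$$\lim_{t\to+\infty}\frac1t\int_1^{\|u(t)\|}s^{1-p}\,ds=\lambda^p. \tag{2.10}$$

*Proof.* Let $r=\|u\|$. Where $r>0$, put $e=u/r$ and $\Lambda=\Lambda(u)$. Then

$$\dot r=\Lambda^pr^{p-1}+\langle f,e\rangle. \tag{2.11}$$

Thus $r+\int_0^t\|f\|$ is nondecreasing, and $r$ has a limit in $[0,+\infty]$. Since $\Lambda\ge\lambda_1$, the limit is $0$ or $+\infty$. Assume the latter, and consider only times after which $r\ge1$.

Let $\xi=\dot u-f$ and $\zeta=r^{1-p}\xi-\Lambda^pe$. Then $\zeta\in\partial\phi(e)-\Lambda^pe$ and $\langle\zeta,e\rangle=0$. By the chain rule,

$$\frac1p\frac d{dt}\Lambda^p=\frac{\langle\zeta,\xi+f\rangle}r=r^{p-2}\|\zeta\|^2+\frac{\langle\zeta,f\rangle}r\ge\frac12r^{p-2}\|\zeta\|^2-\frac12\|f\|^2.$$

As $\Lambda$ is bounded, it converges to some $\lambda$. Moreover $\int\|\zeta\|^2d\sigma<+\infty$, where $d\sigma=r^{p-2}dt$. By (2.11), $\frac d{dt}\log r\le Cr^{p-2}+\|f\|$, so $\sigma(t)\to+\infty$. We also have $\|\dot e\|\le r^{p-2}\|\zeta\|+\|f\|$.

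By (A1), $e(t)$ stays in a compact set. Suppose that $t_j\to+\infty$ and $e(t_j)\to e_*$. We can choose $t_j'\ge t_j$, at which the inclusion for $\zeta$ holds, such that $\sigma(t_j')\le\sigma(t_j)+1$ and $\zeta(t_j')\to0$. The bound on $\dot e$ gives $e(t_j')\to e_*$. Since the graph of $\partial\phi$ is closed, $e_*\in E_\lambda$. Finally, (2.10) follows on multiplying (2.11) by $r^{1-p}$ and integrating. □

**Theorem 2.5.** *Assume (A1)–(A3), and let $f\in L^1(0,+\infty;H)\cap L^2(0,+\infty;H)$. For a dense set of $x\in H$, system (1.2) has a global solution that escapes along eigenvectors and satisfies (2.10).*

*Proof.* Let $y\in X$ and $\varepsilon>0$. For each integer $T\ge1$, take $x_T$ from Proposition 2.3 and put $u_T=U(\cdot,T)x_T$. With $F$ as in that proof, Proposition 2.1 gives

$$J(u_T)^p\le\mu_*^p\|u_T\|^p+F\quad\text{on }[0,T]. \tag{2.12}$$

Consequently,

$$\frac12\frac d{dt}\|u_T\|^2\le\mu_*^p\|u_T\|^p+F+\|f\|\|u_T\|.$$

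We have $p\le2$ and $\|u_T(0)-y\|\le3\varepsilon$. By Gronwall's lemma, (2.12) and (A1), the set $\{u_T(k):T\ge k\}$ is relatively compact for each integer $k\ge0$.

Along a diagonal subsequence, $u_T(k)\to z_k\in X$ for every $k$, and $z_k=U(k,l)z_l$ for $k\le l$. Hence $u(t)=U(t,k)z_k$, $t\le k$, defines a global solution with $\|u(0)-y\|\le3\varepsilon$. It satisfies (2.12) by lower semicontinuity.

The initial values of the solutions covered by Proposition 2.4 are therefore dense. The distance between two solutions of (1.2) is nondecreasing, so at most one of them tends to $0$. Removing its initial value leaves a dense set. □

We now turn to quasiconvex functions. Let $\Phi\in C([0,+\infty))\cap C^1((0,+\infty))$ satisfy $\Phi'>0$. The function $\Phi\circ J$, extended by $+\infty$ outside $X$, is quasiconvex, and need not be convex or differentiable. Away from the origin, its expansive system is

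$$\dot u(t)\in\Phi'(J(u(t)))\,\partial J(u(t)),\qquad u(0)=x\ne0. \tag{2.13}$$

Solutions of (2.13) are required to be locally in $W^{1,2}$, with $J(u)$ continuous. Let $\mathcal M$ be the set of $x\ne0$ for which (1.2), with $f=0$, has a global solution that escapes along eigenvectors.

**Theorem 2.6.** *Assume (A1)–(A3). The set $\mathcal M$ is dense in $H$. For each $x\in\mathcal M$ and each $\Phi$, system (2.13) has a solution on some interval $[0,T^*)$ that escapes along eigenvectors. Moreover:*

(i) *If $\int_1^{+\infty}ds/\Phi'(s)=+\infty$, then $T^*=+\infty$.*

(ii) *If $\int_1^{+\infty}ds/\Phi'(s)<+\infty$, then (2.13) has no global solution for any $x\neq0$.*

*Proof.* Density follows from Theorem 2.5. Let $x\in\mathcal M$, and let $u$ be the corresponding solution of (1.2). Away from $0$ we have $\partial\phi=J^{p-1}\partial J$. The change of time $d\sigma=J(u)^{p-1}dt$ thus gives a global solution $w$ of $w'\in\partial J(w)$. A second change, $dt=d\sigma/\Phi'(J(w))$, gives the required solution of (2.13).

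By Proposition 2.1, $\Lambda(w)$ is nondecreasing, so it is at most its limit $\lambda$. Since $\|w\|'=\Lambda(w)$ and $J(w)'=\|w'\|^2$,

$$\int_0^\sigma\|w'\|^2\le J(w(\sigma))\le\lambda(\|x\|+\lambda\sigma).$$

For each $a>0$, the distance $\|w(\sigma+a)-w(\sigma)\|$ is nondecreasing in $\sigma$. Hence $\|w'\|$ is essentially nondecreasing, and so $\|w'\|\le\lambda$ a.e. It follows that

$$T^*=\int_0^{+\infty}\frac{d\sigma}{\Phi'(J(w))}\ge\frac1{\lambda^2}\int_{J(x)}^{+\infty}\frac{ds}{\Phi'(s)},$$

which proves (i).

If $z\neq0$, every element of $\partial J(z)$ has norm at least $\Lambda(z)\ge\lambda_1$. Every solution of (2.13) therefore satisfies $\frac d{dt}J(u)\ge\lambda_1^2\Phi'(J(u))$. This proves (ii). □

**Remark 2.7.** If $J$ is a Hilbert norm, then $\mathcal M\cup\{0\}$ is the linear span of the eigenvectors, and the density of $\mathcal M$ is their completeness. In general, $\mathcal M$ is the cone over the union of the unstable sets of the $E_\lambda$ for the normalized dissipative flow.

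We next verify the hypotheses for diffusion operators. Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set, and consider the settings

* **(a)** $H=L^2(\Omega)$, $X=W_0^{1,q}(\Omega)$, $J(u)=\|\nabla u\|_{L^q}$;
* **(b)** $H=H^{-1}(\Omega)$, $X=L^q(\Omega)$, $J(u)=\|u\|_{L^q}$.

The expansive systems of $J^q/q$ are, respectively, the Dirichlet problems for

$$u_t=-\operatorname{div}(|\nabla u|^{q-2}\nabla u)+f,\qquad u_t=-\Delta(|u|^{q-2}u)+f. \tag{2.14}$$

For $q=1$ in (a), $J(u)$ means the total variation in $\mathbb R^d$ of the extension of $u$ by zero, and $X=\{J<+\infty\}$.

**Theorem 2.8.** *Let $\max\{1,2d/(d+2)\}<q<+\infty$; in setting (a), we also allow $q=d=1$. Then (A1)–(A3) hold with $p=\min\{q,2\}$. Consequently, for a dense set of data in $H$, each equation in (2.14) has a solution that escapes along eigenvectors:*

(i) *in infinite time, if $q\le2$ and $f\in L^1(0,+\infty;H)\cap L^2(0,+\infty;H)$;*

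(ii) *in finite time, if $q>2$ and $f=0$.*

*Proof.* Condition (A1) is the Rellich–Kondrachov theorem or its dual. For $1\le p\le2$ and Euclidean vectors $a,b$, concavity gives

$$|a+b|^p+|a-b|^p-2|a|^p\le2(|a|^2+|b|^2)^{p/2}-2|a|^p\le2|b|^p. \tag{2.15}$$

This proves (A2) for $q\le2$. For $q>2$, Hölder's inequality shows that the second derivative of $t\mapsto\frac12\|a+tb\|_{L^q}^2$ is at most $(q-1)\|b\|_{L^q}^2$, and (A2) follows again.

Since $p>2d/(d+2)$, we can choose $\alpha>d$ with $\alpha(2-p)<2p$. Define $s$ and $\nu$ by $1/s=1/2+1/\alpha$ and $2\nu=1-d/\alpha$. Then $s<p$ and $\nu>0$.

Enclose $\Omega$ in a cube and extend functions by zero. Let $c_j(u)$ be the vector of coefficients of $u$ along the $L^2$-normalized Haar functions of generation $j\ge0$, with the constant function in generation $0$. It has $O(2^{jd})$ entries. The Hölder and Poincaré inequalities on dyadic cubes give

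$$\|c_j(u)\|_{\ell^p}\le C2^{jd(1/p-1/2)}\|u\|_{L^p},\qquad\|c_j(u)\|_{\ell^p}\le C2^{jd(1/p-1/2)-j}\|\nabla u\|_{L^p}. \tag{2.16}$$

Put $a_j=c_j$ in (a), and $a_j=2^{-j}c_j$ in (b). By (2.16) and Hölder's inequality, $\|a_j(u)\|_{\ell^s}\le C2^{-2\nu j}J(u)$. Also $\|u\|\le C\sum_j\|a_j(u)\|_{\ell^2}$. In (a) this is clear. In (b) it follows by duality from the second inequality of (2.16), applied with exponent $2$ to a test function. Hence the sequence $b(u)=(2^{\nu j}a_j(u))_j$ satisfies

$$\|b(u)\|_{\ell^s}\le CJ(u),\qquad\|u\|\le C\|b(u)\|_{\ell^2}.$$

Let $\|u\|=1$ and $J(u)\le\mu$. Since $\|b\|_{\ell^2}^2\le\|b\|_{\ell^\infty}^{2-s}\|b\|_{\ell^s}^s$, some entry of $b(u)$ exceeds $t:=c\mu^{-s/(2-s)}$ in modulus, where $c>0$ is a small constant. The number of such entries is at most

$$k:=\lfloor(C\mu/t)^s\rfloor\le C'\mu^\alpha.$$

They all lie in a finite set of indices that does not depend on $u$.

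Apply the function $r\mapsto\operatorname{sign}(r)(|r|-t)^+$ to the entries with indices in this finite set. We obtain an odd map whose values are nonzero vectors with at most $k$ nonzero entries. It is continuous on $\{\|u\|=1,\ J(u)\le\mu\}$; in (b) we use that a bounded sequence in $L^q$ which converges in $H^{-1}$ converges weakly in $L^q$. Composing with a Vandermonde matrix with $k$ rows, we obtain an odd continuous map into $\mathbb R^k\setminus\{0\}$. By the Borsuk–Ulam theorem, $N(\mu)\le k$, which is (A3).

Assertion (i) now follows from Theorem 2.5, and (ii) from Theorem 2.6 with $\Phi(s)=s^q/q$. □

## 3. Noncompact case

In this section, $\Omega\subset\mathbb R^d$ is a nonempty bounded open set and $H=L^2(\Omega)$. For $p>1$, we take

$$\phi(u)=\frac1p\int_\Omega|\nabla u|^p\quad\text{on }W_0^{1,p}(\Omega)\cap L^2(\Omega), \tag{3.1}$$

and $\phi=+\infty$ elsewhere. For $p=1$, (3.1) means the total variation in $\mathbb R^d$ of the extension by zero, and $|\nabla u|$ is understood as a measure.

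If $p\le2d/(d+2)$, then (A1) fails. We use instead the fact that, for $p<2$, the middle term of (2.15) tends to zero as $|a|\to+\infty$. We shall construct a solution $v$ of (1.1) that is very steep on most of $(0,1)\times\Omega$ and is nearly zero at time $1$. A smooth function added to $v$ then reaches time $1$ almost unchanged.

**Lemma 3.1.** *Let $1\le p<2$ and $\delta>0$. There are a Lipschitz function $G(\vartheta,m)$ and a bounded measurable function $\zeta(\vartheta,m)$ on $\mathbb R\times(-\infty,1]$, both $2\pi$-periodic in $\vartheta$ and zero for $m\le0$, such that:*

(i) *$G_m=-\zeta_\vartheta$, and $\zeta$ is a subgradient of $|\cdot|^p/p$ at $G_\vartheta$ almost everywhere;*

(ii) *$G$ is odd in $\vartheta$, and is nondecreasing in $m$ for $0<\vartheta<\pi$;*

(iii) *the zero set of $G_\vartheta$ in $(0,2\pi)\times(0,1)$ has measure at most $\delta$.*

*Proof.* We define the functions for $0\le\vartheta\le\pi$ and $m>0$, and extend $G$ oddly and $\zeta$ evenly.

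Let $p>1$. A suitable multiple $G_0$ of a nonnegative minimizer of $\|w'\|_{L^p}/\|w\|_{L^2}$ on $W_0^{1,p}(0,\pi)$ satisfies

$$-(|G_0'|^{p-2}G_0')'=\frac{G_0}{2-p}.$$

It is strictly concave and of class $C^1$. Take $G=m^{1/(2-p)}G_0$ and $\zeta=|G_\vartheta|^{p-2}G_\vartheta$.

Let $p=1$. For $c>0$, let $h$ solve $ch'=1/\operatorname{arccot}h$ with $h(0)=0$. This solution is global, and $h(m)\ge2m/(\pi c)$. Take

$$G=c\min\{|\tan\vartheta|,h(m)\}.$$

The flat part of $G$ is an interval of length $2\operatorname{arccot}h(m)$. Let $\zeta$ be $1$ to its left, $-1$ to its right, and affine on it. Then (i) and (ii) hold, and (iii) holds when $c$ is small. □

Assume now that $d\ge2$, $1\le p<2$ and $0<\delta<1/2$. A *shell* is a translate of a set

$$\{(1-\delta)a<r<a,\ |x''|<a\},\qquad a>0,$$

where $(r,\theta,x'')$ are cylindrical coordinates; $x''$ is absent if $d=2$. By Vitali's covering theorem, finitely many disjoint shells $A\subset\Omega$ cover $\Omega$ up to a set of measure $\delta/2$. Choose $\chi\in C_c^\infty(\bigcup A)$, independent of $\theta$ in each shell, such that $0\le\chi\le1$ and $|\Omega\setminus\{\chi=1\}|\le\delta$.

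Let $\beta=p/(2-p)$, so that $p(\beta+1)=2\beta$. For a positive integer $k$ and $0\le t\le1$, define in each shell

$$m=\chi-\Big(\frac ar\Big)^pt,\qquad V=\Big(\frac ka\Big)^\beta G(k\theta,m),$$

$$P=\frac{V_\theta}r\,e_\theta,\qquad Z=\Big[\Big(\frac ka\Big)^\beta\frac kr\Big]^{p-1}\zeta(k\theta,m)\,e_\theta,$$

where $e_\theta$ is the unit angular vector. We extend $V,P,Z$ by zero. The constants below may depend on $\delta$ and on the shells, but not on $k$. Lemma 3.1 gives

$$V_t=\operatorname{div}Z,\qquad|V|+|\nabla V-P|\le Ck^\beta,\qquad|P|\le Ck^{\beta+1}. \tag{3.2}$$

If $p>1$, then $Z=|P|^{p-2}P$. If $p=1$, then $|Z|\le1$ and $Z\cdot\nabla V=|P|$.

The distribution of $k^{-\beta-1}|P|$ on $(0,1)\times\Omega$ does not depend on $k$. Where $\chi=1$, we have $m>0$ for $t<1-2\delta$. By Lemma 3.1(iii), there is therefore $c_0>0$ such that

$$|P|\ge c_0k^{\beta+1}\ \text{ outside a set of measure at most }\ \delta':=(2+3|\Omega|)\delta. \tag{3.3}$$

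We put $v(t)=S(t)V(0)$ and $\eta=-\dot v$.

**Proposition 3.2.** *We have $\|v(1)\|\to0$ as $k\to+\infty$.*

*Proof.* For each shell $A$, let $\phi_A(w)=\frac1p\int_A|\nabla w|^p$ on $L^2(A)$, with no boundary condition. Let $v_A$ be its dissipative flow from $V(0)|_A$, and put $\eta_A=-\dot v_A$. By uniqueness, $v_A$ is odd under every reflection $\theta\mapsto2\pi j/k-\theta$, $j\in\mathbb Z$. We call such functions *alternating*.

*Step 1: $v_A(1)=0$.* Let $\varsigma=\operatorname{sign}\sin k\theta$. For alternating functions $w_1,w_2$, put $e=\varsigma(\varsigma(w_1-w_2))^+$. Then

$$\phi_A(w_1-e)+\phi_A(w_2+e)\le\phi_A(w_1)+\phi_A(w_2).$$

On each sector of angle $\pi/k$, this is the usual inequality for the minimum and the maximum of two functions. For $p>1$, the traces on the walls between sectors vanish. For $p=1$, the jump terms on the walls agree, because $|\min\{b,c\}|+|\max\{b,c\}|=|b|+|c|$. It follows that

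$$\int_A(\xi_1-\xi_2)e\ge0\quad\text{whenever }\xi_i\in\partial\phi_A(w_i). \tag{3.4}$$

Let $W=(k/a)^\beta G(k\theta,1-t)$. Integrating by parts along circles, we find that

$$W_t+\partial\phi_A(W)\ni g_A:=\Big(\frac ka\Big)^\beta\Big[\Big(\frac ar\Big)^p-1\Big]G_m(k\theta,1-t).$$

Here $\varsigma g_A\ge0$, and $0\le\varsigma v_A(0)\le\varsigma W(0)$. By (3.4), the $L^2$ norm of $(\varsigma(v_A-W))^+$ is nonincreasing, so it remains zero. Comparison with the zero solution works in the same way. Thus $0\le\varsigma v_A\le\varsigma W$, and $W(1)=0$.

*Step 2: decay away from the support of $\chi$.* Let $\rho$ be the distance to $A\cap\operatorname{supp}\chi$, and let $\omega=e^{ck\rho}$. This weight is independent of $\theta$. On each circle, $v_A$ has period $2\pi/k$ and mean zero. Poincaré's inequality therefore gives

$$\int_A\omega|v_A|^p\le Ck^{-p}\int_A\omega|\nabla v_A|^p, \tag{3.5}$$

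with $C$ independent of $c$. Use the subgradient inequality for $\eta_A$ at $(1-s\omega)v_A$, and let $s\downarrow0$. For a small fixed $c>0$, Hölder's inequality and (3.5) yield

$$\int_A\eta_A\omega v_A\ge\int_A\omega|\nabla v_A|^p-ck\int_A\omega|v_A||\nabla v_A|^{p-1}\ge\frac12\int_A\omega|\nabla v_A|^p.$$

For $p=1$, the factor $|\nabla v_A|^{p-1}$ is read as $1$. Integrating in time, we obtain

$$\int_A\omega v_A(t)^2+\int_0^t\!\!\int_A\omega|\nabla v_A|^p\le Ck^{2\beta}. \tag{3.6}$$

*Step 3: comparison with $v$.* Let $\bar v$ be the sum of the functions $v_A$, extended by zero. Put $\tilde v=\tilde\chi\bar v$, where $\tilde\chi\in C_c^\infty(\bigcup A)$ is a fixed cutoff equal to $1$ near $\operatorname{supp}\chi$. By (3.5) and (3.6), there is $c'>0$ such that

$$\sup_t\|\bar v-\tilde v\|\le Ce^{-c'k},\qquad\int_0^1\Big(\phi(\tilde v)-\sum_A\phi_A(v_A)\Big)dt\le Ce^{-c'k}.$$

Since $\sum_A\phi_A(v|_A)\le\phi(v)$, the subgradient inequalities give

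$$\begin{aligned}\frac12\frac d{dt}\|v-\bar v\|^2&=\langle\eta,\tilde v-v\rangle+\sum_A\int_A\eta_A(v-v_A)+\langle\eta,\bar v-\tilde v\rangle\\&\le\phi(\tilde v)-\sum_A\phi_A(v_A)+\|\eta\|\|\bar v-\tilde v\|.\end{aligned}$$

Moreover, $\int_0^1\|\eta\|^2\le\phi(V(0))\le Ck^{2\beta}$. As $\bar v(0)=v(0)$ and $\bar v(1)=0$, integration completes the proof. □

**Proposition 3.3.** *Let $y\in W^{1,2}(0,1;H)$ take values in $C_c^\infty(\Omega)$, with $|\nabla y|\le L$. Let $w$ solve (1.1) with $g=\dot y$ and $w(0)=V(0)+y(0)$. Then*

$$\limsup_{k\to+\infty}\|w(1)-y(1)\|^2\le4L^p\delta'.$$

*Proof.* By Proposition 3.2, it suffices to estimate $w(1)-v(1)-y(1)$.

Let $p>1$, and put $Z_v=|\nabla v|^{p-2}\nabla v$. By (3.2),

$$\frac12\frac d{dt}\|v-V\|^2+\int_\Omega(Z_v-Z)\cdot(\nabla v-P)=\int_\Omega(Z_v-Z)\cdot(\nabla V-P).$$

We have $\int_0^1\int_\Omega|\nabla v|^p\le\frac12\|V(0)\|^2\le Ck^{2\beta}$. By Hölder's inequality and (3.2),

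$$\int_0^1\!\!\int_\Omega(Z_v-Z)\cdot(\nabla v-P)\le Ck^{\beta+(\beta+1)(p-1)}=Ck^{2\beta-1}.$$

The integrand is nonnegative. Where $|P|\ge c_0k^{\beta+1}$ and $|\nabla v|\le|P|/2$, it is at least a positive constant times $k^{2\beta}$. By (3.3), it follows that $|\nabla v|\ge c_0k^{\beta+1}/2$ outside a set of measure $\delta'+C/k$. Hence (2.15) gives

$$\limsup_{k\to+\infty}\int_0^1D(v,y)\,dt\le2L^p\delta',$$

and Lemma 1.2 applies.

Let $p=1$, so that $\beta=1$, and put $\xi=\dot y-\dot w$. Each of $\xi$, $\eta$ and $-\operatorname{div}Z$ defines a linear functional that is bounded above by $\phi$. Also $\langle\xi,w\rangle=\phi(w)$. Therefore

$$\begin{aligned}\frac12\frac d{dt}\|w-y-V\|^2&=\langle-\xi-\operatorname{div}Z,\,w-y-V\rangle\\&\le\langle\xi,V\rangle-\int_\Omega|P|+2\phi(y)\le\langle\xi,V\rangle-\phi(V)+Ck.\end{aligned}$$

It follows that $\int_0^1(\phi(V)-\langle\xi,V\rangle)\,dt\le Ck$. Taking $y=0$, we get the same bound with $\eta$ in place of $\xi$.

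Let $M=k^{3/2}$. Adding the inequalities $\langle\xi,V+My\rangle\le\phi(V+My)$ and $\langle\eta,V-My\rangle\le\phi(V-My)$, we obtain

$$\int_0^1\langle\xi-\eta,y\rangle\,dt\le\int_0^1D(V/M,y)\,dt+Ck^{-1/2}.$$

Outside the exceptional set in (3.3), we have $|\nabla V|/M\ge c_0k^{1/2}$. By (2.15), the upper limit of the right-hand side is at most $2L\delta'$. Finally, the monotonicity of $\partial\phi$ gives

$$\frac12\frac d{dt}\|w-v-y\|^2\le\langle\xi-\eta,y\rangle,$$

and the result follows by integration. □

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a nonempty bounded open set. Let $\phi$ be given by (3.1) with $1\le p<+\infty$, and let $f\in L^2_{\rm loc}([0,+\infty);L^2(\Omega))$. The set of initial data for which (1.2) has a global solution is dense in $L^2(\Omega)$ if $p\le2$, and is bounded if $p>2$.*

*Proof.* Let $p\le2$. We first show that $U(0,1)$ has dense range. If $p=2$ or $d=1$, this follows from Theorem 2.8 and Proposition 2.3, after setting $f=0$ for $t>1$.

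In the remaining cases, let $y_1\in C_c^\infty(\Omega)$ and $\varepsilon>0$. Choose a step function $g$ with values in $C_c^\infty(\Omega)$ such that $\int_0^1\|g(t)+f(1-t)\|\,dt<\varepsilon$, and put $y(t)=y_1-\int_t^1g$. In Proposition 3.3, take first $\delta$ small and then $k$ large, so that $\|w(1)-y_1\|<\varepsilon$. Lemma 1.1(ii) gives $\|U(0,1)w(0)-y_1\|<2\varepsilon$.

By translation in time, every $U(j,j+1)$ has dense range. Given $x_0\in H$ and $\varepsilon>0$, choose successively $x_{j+1}$ such that

$$\|U(j,j+1)x_{j+1}-x_j\|\le2^{-j-1}\varepsilon.$$

Since the maps are nonexpansive, $z_j=\lim_{l\to+\infty}U(j,l)x_l$ exists. We have $z_j=U(j,j+1)z_{j+1}$ and $\|z_0-x_0\|\le\varepsilon$. By Lemma 1.1(i), $\phi(z_j)<+\infty$. Thus $u(t)=U(t,j)z_j$, $t\le j$, is a global solution with $u(0)=z_0$.

Let $p>2$, and let $u$ be a solution on $[0,1]$. Put $\rho(t)=\|u(t)\|-\int_t^1\|f\|$. By Poincaré's inequality, $\dot\rho\ge c\rho^{p-1}$ while $\rho>0$, with $c=c(\Omega,p)>0$. Since $\rho(1)$ is finite, $\rho(0)\le(c(p-2))^{-1/(p-2)}$. □

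The following example shows that the growth of $\phi$ along rays does not by itself decide dense solvability.

**Example 3.5.** Let $H=\ell^2(\mathbb Z)$, and for $k\ge0$ let $z_k=(2^k(4/5)^{|i-k|})_{i\in\mathbb Z}$. Define

$$\phi(x)=\sup_{k\ge0}\langle z_k,x\rangle^+.$$

This function is convex, lower semicontinuous and positively homogeneous of degree one. It is not even, and its sublevel sets are not compact. It is finite on a dense subspace, because convolution with $((4/5)^{|i|})_i$ is an isomorphism of $H$.

Let $C$ be the closed convex hull of $0$ and the $z_k$, and let $B$ be the right shift. Since $2Bz_k=z_{k+1}$, we have $2BC\subset C$. Every $\xi\in C$ satisfies $|\xi_{i-1}-\xi_i|\le\xi_i/4$. If $\xi\in\partial\phi(x)$, then $\xi\in C$ and $\langle\xi,x\rangle=\phi(x)$. Hence

$$\phi(x)\ge2\langle B\xi,x\rangle\ge2\phi(x)-\tfrac12\|\xi\|\|x\|,$$

that is, $\|\xi\|\|x\|\ge2\phi(x)$.

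Let $u$ solve (1.2) with $f=0$ and $\phi(u(0))>0$. Then

$$\frac d{dt}\|u\|^2=2\phi(u),\qquad\frac d{dt}\phi(u)=\|\dot u\|^2\ge\frac{4\phi(u)^2}{\|u\|^2}.$$

Thus $\phi(u)/\|u\|^4$ is nondecreasing, and $\frac d{dt}\|u\|^2\ge c\|u\|^4$ for some $c>0$. So $u$ is not global. The initial data of all global solutions lie in the proper closed cone $\{\phi=0\}$.

**Open problem.** We do not know whether Theorem 2.5 holds for every norm that satisfies (A1), without (A2) and (A3).

## 4. Conclusions

Under (A1)–(A3), a homogeneous gradient system of expansive type has global solutions for a dense set of initial data, even when $\phi$ is nondifferentiable and backward uniqueness fails for the dissipative flow. These solutions escape along nonlinear eigenvectors. The completeness of eigenvectors therefore extends to this nonlinear setting, with unstable sets in place of linear spans. For the Dirichlet $p$-Laplacian on a bounded open set, dense global solvability holds in every dimension precisely for $1\le p\le2$. Whether a dense family of global solutions has asymptotic profiles when $p\le2d/(d+2)$ is not settled here.
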